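\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\CADD}{\mathsf{CADD}}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\wass}{\mathsf{W}}
\newcommand{\Ex}{\mathsf{Ex}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ppre}{\mathcal{P}_{\mu_0}}
\newcommand{\Ppost}{\mathcal{P}_{\nu_0}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Second-Order Price of Adaptation in Quickest Change Detection with Wasserstein Ambiguity Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quickest change detection when the pre-change distribution lies in a Wasserstein ball of order 1 and positive radius around a fixed empirical distribution with $n$ atoms. We ask how close one test can come, for all post-change distributions $\nu$ at once, to the delay $\log\gamma/I(\nu)$. Here $\gamma\to\infty$ is the average run length and $I(\nu)$ is the KL distance from $\nu$ to the ball. In Euclidean $\R^d$, $d\ge2$, over a post-change ball of positive radius at positive KL distance, the smallest worst-case excess is $\frac n2\log\log\gamma+O(1)$ nats. Yet a test attaining this bound pays at most $\frac12\log\log\gamma+O_\nu(1)$ for every $\nu$ outside the pre-change ball that has a finite mean and a positive continuous density. More generally, under a regularity condition it pays at most $\frac k2\log\log\gamma+O_\nu(1)$, where $k$ counts certain connected components of an optimal transport partition. We prove a matching lower bound for all stopping times on a $k$-dimensional family through $\nu$.
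\end{abstract}

\section{Introduction}\label{sec:intro}

A sequential detector should react quickly to a change in distribution while keeping its average run length to false alarm above a level $\gamma$. If the two distributions are known, the cumulative sum (CUSUM) test has delay about $\log\gamma$ divided by their Kullback-Leibler (KL) divergence, and no test is asymptotically faster \cite{lorden71,lai98}. If they are only known to lie in two ambiguity sets, one can run the CUSUM test for a pair of least favorable distributions (LFDs) \cite{uvm,molloy}. Xie \cite{xie} took both sets to be Wasserstein balls around empirical distributions. In that setting the LFDs solve a finite convex program and, under a condition on their likelihood ratio, give a first-order minimax test.

However, such a test is tuned to a single post-change distribution. Its loss at other distributions is described in \cite{xie} as the cost of robustness. We determine how much loss is necessary when false alarms must be controlled over the whole pre-change ball.

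For a known pre-change distribution and a one-parameter exponential family, not knowing the post-change parameter costs $\frac12\log\log\gamma$ nats. This goes back to Pollak \cite{pollak78} for open-ended tests; see \cite{lp05} for change detection. These are the closest results to ours. The work \cite{xlv} treats unions of post-change Wasserstein balls, to first order and with a known pre-change distribution. For nonparametric pre-change classes, mixture detectors are developed in \cite{shin}. Ram and Ramdas \cite{ram} prove a general first-order lower bound at each post-change distribution and attain it for bounded means. We are not aware of a second-order lower bound for Wasserstein ambiguity sets.

Our contribution is a lower bound for all stopping times, together with a test that matches it up to a constant at every regular post-change distribution. With $n$ distinct pre-change training points, the optimal scores form an $n$-dimensional family, which suggests a price of $\frac n2\log\log\gamma$. In Euclidean dimension $d\ge2$ this is indeed the worst case over any post-change ball of positive radius at positive KL distance. At a regular post-change distribution, though, $n$ is replaced by a count of connected components in an optimal transport partition. For Gaussian alternatives the count is $0$ or $1$, whatever $n$ and $d$ are.

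The count plays the role that the codimension of the null hypothesis plays in smooth parametric testing \cite{woodroofe}. A Wasserstein ball has corners of every order, and the test must control false alarms at all of them. We do this by giving each pre-change distribution its own prior, centered at its Kantorovich potential. A wrong potential puts little prior mass on the best score. But it also assigns observations to the wrong training points, which increases the evidence against it by enough to compensate.

Section~\ref{sec:setup} defines the excess delay. Section~\ref{sec:theory} gives the test and the bounds, and Section~\ref{sec:examples} evaluates them in Euclidean space. Section~\ref{sec:conclusion} lists what remains open. The proofs are in the Appendix.

\section{Problem Setup}\label{sec:setup}

Let $(\cX,c)$ be a complete separable metric space. The observations $x_1,x_2,\ldots$ are independent, with distribution $\mu$ before an unknown time $s$ and $\nu$ from time $s$ on. We write $\mathbb P_s^{\mu,\nu},\E_s^{\mu,\nu}$ for this model, and $\mathbb P^\mu_\infty,\E_\infty^\mu$ when no change occurs. Under $\E^\nu$, all observations have distribution $\nu$.

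\subsection{Performance Criteria}
The delays of a stopping time $T$ in the sense of Lorden \cite{lorden71} and Pollak \cite{pollak85} are
\begin{align*}
\WADD^{\mu,\nu}(T)&=\sup_{s\ge1}\operatorname{ess\,sup}\E_s^{\mu,\nu}[(T-s)^+|x_1,\ldots,x_{s-1}],\\
\CADD^{\mu,\nu}(T)&=\sup_{s\ge1}\E_s^{\mu,\nu}[T-s\,|\,T\ge s].
\end{align*}
Since $\CADD\le\WADD$, we prove upper bounds for $\WADD$ and lower bounds for $\CADD$. All results then hold for both.

\subsection{Uncertainty Model}
Let $z_1,\ldots,z_n$ be the distinct pre-change training points, with empirical distribution $\mu_0=\sum_iw_i\delta_{z_i}$, $w_i>0$. Let $\nu_0$ be the empirical distribution of the post-change training data. As in \cite{xie},
\[
\Ppre=\{\mu:\wass(\mu,\mu_0)\le r_1\},\quad
\Ppost=\{\nu:\wass(\nu,\nu_0)\le r_2\},
\]
where $\wass$ is the Wasserstein distance of order 1. We assume $r_1>0$ and write $c_i(x)=c(x,z_i)$ and $D=\max_{i,j}c(z_i,z_j)$. The training data and radii are fixed, and all constants may depend on them.

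\subsection{Excess Delay}
Let $\mathcal C(\gamma)$ be the set of stopping times with $\E_\infty^\mu[T]\ge\gamma$ for all $\mu\in\Ppre$. Put $b=\log\gamma$ and
\[
I(\nu)=\inf_{\mu\in\Ppre}\KL(\nu\|\mu),\qquad I^*=\inf_{\nu\in\Ppost}I(\nu).
\]
The minimax delay is asymptotic to $b/I^*$, while the benchmark at a given $\nu$ is $b/I(\nu)$. We measure the \emph{excess} over this benchmark in nats:
\[
\Ex_\gamma(T,\nu)=I(\nu)\sup_{\mu\in\Ppre}\WADD^{\mu,\nu}(T)-\log\gamma .
\]

\section{Optimal Stopping Time and Lower Bound}\label{sec:theory}

We first describe the least favorable pre-change distribution for a given $\nu$ and extract an integer $k(\nu)$ from it. We then construct the test and show that its excess cannot be reduced.

\subsection{Least Favorable Distributions}
For $v\in\R_+^n$, let $Z_v=r_1+\sum_iw_iv_i$ and
\[
\ell_v(x,i)=\frac{v_i+c_i(x)}{Z_v},\qquad f_v(x)=\min_i\ell_v(x,i).
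\]
A distribution $\mu$ lies in $\Ppre$ exactly when $X\sim\mu$ can be coupled with a label $\sigma$ so that $\mathbb P(\sigma=i)=w_i$ and $\E[c_\sigma(X)]\le r_1$. We call such a coupling \emph{feasible}. It satisfies
\begin{equation}\label{eq:evar}
\E[f_v(X)]\le\E[\ell_v(X,\sigma)]\le1 .
\end{equation}
The next lemma is the Wasserstein case of the duality between log-optimal scores and reverse information projections \cite{lrr}.

\begin{lemma}[Pointwise LFD]\label{lem:dual}
Let $\nu\notin\Ppre$ have a finite first moment. Then
\[
0<I(\nu)=\max_{v\in\R_+^n}\E^\nu[\log f_v]<\infty .
\]
For every maximizer $v$ the following hold.
\begin{enumerate}
\item[(a)] There is $\mu_\nu\in\Ppre$ with $d\nu=f_v\,d\mu_\nu$. It is the sum of $f_v^{-1}d\nu$ and of atoms at points $z_i$ with $v_i=0$.
\item[(b)] Some feasible coupling $\Gamma$ of $\mu_\nu$ has $\ell_v(X,\sigma)=f_v(X)$ almost surely. Moreover, $|v_i-v_j|\le c(z_i,z_j)$.
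\item[(c)] The maximizer is unique unless $\nu$ is concentrated on $n$ spheres, one centered at each $z_i$.
\end{enumerate}
\end{lemma}

We call $\nu$ \emph{nondegenerate} if it lies outside $\Ppre$, has a finite first moment, and is not concentrated on such spheres. For its \emph{optimal potential} $v$, write
\[
\phi(x)=\min_i\{v_i+c_i(x)\},\quad e_i(x)=v_i+c_i(x)-\phi(x),
\]
and $e_A=\min_{i\in A}e_i$. The coupling $\Gamma$ sends the mass of $z_i$ into the \emph{cell} $\{e_i=0\}$.

\begin{definition}[Free components]
The contact graph of a nondegenerate $\nu$ has vertices $1,\ldots,n$. It joins $i$ and $j$ if $\nu\{e_i<t,\,e_j<t\}>0$ for all $t>0$. A vertex with $v_i=0$ is an anchor. A connected component without anchors is free, and $k(\nu)$ is the number of free components.
\end{definition}

A set $A$ of vertices is an \emph{admissible cut} if it is not a union of components and $v_j-v_i<c(z_i,z_j)$ for all $i\in A$, $j\notin A$.

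\begin{definition}[Regularity]
A nondegenerate $\nu$ is regular if there are $\alpha_0,\varepsilon_0\in(0,1]$ such that, for every admissible cut $A$ and every $\varepsilon\in(0,\varepsilon_0]$,
\begin{equation}\label{eq:regular}
\int\frac{\ind\{\varepsilon/2\le e_A<\varepsilon\}}{1+\phi}\,d\nu\ge\alpha_0\varepsilon .
\end{equation}
\end{definition}

In words, where cells touch, a strip of width $\varepsilon$ along their boundary must carry mass at least of order $\varepsilon$. Section~\ref{sec:examples} verifies this for positive densities.

\subsection{Optimal Stopping Time}
Let $\mathcal U=\{u\in\R^n:u_1=0,\ |u_i-u_j|\le c(z_i,z_j)\}$. A \emph{pattern} is a partition of the vertices into three possibly empty sets $J_0,J_1,J_2$, with a parent map $p:J_2\to J_0\cup J_1$. Given a pattern and $u\in\mathcal U$, define a random potential by
\[
V_i=\begin{cases}
0,&i\in J_0,\\
\xi_i,&i\in J_1,\\
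\big(V_{p(i)}+u_i-u_{p(i)}+\xi_i/\sqrt b\big)^+,&i\in J_2 .
\end{cases}
\]
The $\xi_i$ are independent, standard exponential on $J_1$ and standard Cauchy on $J_2$. The prior $\pi_u$ on $\R_+^n$ is the equal mixture of two distributions. One is the distribution of $V$ for a uniformly random pattern. Under the other, $(w_1v_1,\ldots,w_nv_n,r_1)/Z_v$ is Dirichlet$(\frac12,\ldots,\frac12)$.

For a block of observations, set
\begin{equation}\label{eq:stat}
\Lambda_{s,t}=\min_{u,\sigma}\int\prod_{j=s}^t\ell_v(x_j,\sigma_j)\,\pi_u(dv).
\end{equation}
The minimum is over $u\in\mathcal U$ and labels $\sigma_j\in\arg\min_i\{u_i+c_i(x_j)\}$. Since $\mathcal U$ is compact and the constraints are closed, $\Lambda_{s,t}$ is lower semicontinuous in the data, hence measurable. Our stopping time is
\[
\cT=\inf\Big\{t:\max_{s\le t}\Lambda_{s,t}\ge\gamma\Big\}.
\]
Taking an infimum of martingales over a composite null is a known device \cite{rrlk}. So is using the Dirichlet portfolio of \cite{co} for inference \cite{oj}. The new ingredient is the dependence of the prior on $u$.

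\begin{theorem}[Upper bound]\label{thm:upper}
We have $\cT\in\mathcal C(\gamma)$ for all $\gamma>1$. As $\gamma\to\infty$:
\begin{enumerate}
\item[(a)] If $I^*>0$, then
\[
\sup_{\nu\in\Ppost}\Ex_\gamma(\cT,\nu)\le\frac n2\log\log\gamma+O(1).
\]
\item[(b)] For every regular $\nu$,
\[
\Ex_\gamma(\cT,\nu)\le\frac{k(\nu)}2\log\log\gamma+O_\nu(1).
\]
\end{enumerate}
\end{theorem}

By (a) and the first-order lower bound of \cite{lai98}, $\cT$ is first-order minimax in the sense of \cite{xie} when $I^*>0$. It uses no post-change training data, and it is defined on all of $\cX$ without smoothing or binning.

\subsection{Lower Bound}
The CUSUM test with score $\log f_v$ has bounded excess at any $\nu$ whose optimal potential is $v$. A lower bound must therefore concern a family of distributions, as in universal coding \cite{rissanen}. Let $G_1,\ldots,G_k$ be the free components of $\nu$. For $h\in\R^k$, put
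\[
v(h)=v+\sum_{l=1}^kh_l\mathbf 1_{G_l},\qquad d\nu^h=f_{v(h)}\,d\mu_\nu .
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\nu$ be nondegenerate and $k=k(\nu)$. There is $h_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] For $h\in[-h_0,h_0]^k$, $\nu^h$ is a nondegenerate distribution with $k(\nu^h)=k$, and it is regular if $\nu$ is. Also $d\nu^h/d\nu\to1$ uniformly as $h\to0$.
\item[(b)] Let $H\subset[-h_0,h_0]^k$ be a Borel set of positive Lebesgue measure (a single point if $k=0$). There is $C$ such that, for all large $\gamma$ and all $T\in\mathcal C(\gamma)$,
\[
\sup_{h\in H}I(\nu^h)\,\CADD^{\mu_\nu,\nu^h}(T)\ge\log\gamma+\frac k2\log\log\gamma-C .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take any $\gamma_j\to\infty$ and $T_j\in\mathcal C(\gamma_j)$. Then, for almost every $h\in[-h_0,h_0]^k$,
\[
\limsup_{j}\Big\{\Ex_{\gamma_j}(T_j,\nu^h)-\frac k2\log\log\gamma_j\Big\}>-\infty .
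\]
Otherwise Egorov's theorem would give a set $H$ violating (b). So for regular $\nu$, the bound of Theorem~\ref{thm:upper}(b) at $\nu^h$ can be lowered by a diverging amount only for a null set of $h$.
\end{remark}

\begin{theorem}[Worst-case excess]\label{thm:worst}
Let $\cX=\R^d$ with the Euclidean metric, $d\ge2$, $r_2>0$ and $I^*>0$. Then
\[
\inf_{T\in\mathcal C(\gamma)}\ \sup_{\nu\in\Ppost}\Ex_\gamma(T,\nu)=\frac n2\log\log\gamma+O(1).
\]
\end{theorem}

Thus each distinct pre-change training point costs $\frac12\log\log\gamma$ nats in the worst case. The number of post-change training points does not enter the coefficient.

\section{Examples}\label{sec:examples}

Let $\cX=\R^d$ with the Euclidean metric. We say that $\nu$ has a \emph{positive density} if it has a finite first moment and a Lebesgue density that is bounded away from zero on every compact set.

\begin{proposition}\label{prop:examples}
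\begin{enumerate}
\item[(a)] Every $\nu\notin\Ppre$ with a positive density is regular and has $k(\nu)\le1$. If $d=1$, then $k(\nu)=1$. If $\E^\nu[1/\min_ic_i]<1/(r_1+D)$, then $k(\nu)=0$.
\item[(b)] Let $d\ge2$. Every $v\in\R_+^n$ with $|v_i-v_j|<c(z_i,z_j)$ for $i\ne j$ is the optimal potential of some $\nu$ as in (a).
\item[(c)] Let $d\ge2$. Every $k\in\{0,\ldots,n\}$ equals $k(\nu)$ for some regular $\nu$.
\end{enumerate}
\end{proposition}

By (b), the optimal potentials of positive densities fill an $n$-dimensional set. Adapting to all of them nevertheless costs no more than adapting to one scalar parameter.

The experiments of \cite{xie} use a scalar Gaussian mean shift with $n=50$. There the Dirichlet mixture bound gives an excess of at most $25\log\log\gamma+O(1)$. At any Gaussian alternative outside the pre-change ball, the excess of $\cT$ is at most $\frac12\log\log\gamma+O(1)$. In dimension $d\ge2$, the last condition in (a) holds for $\mathcal N(m,I_d)$ once $|m|$ is large. The excess of $\cT$ is bounded at each such $m$, although the test does not know $m$.

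\section{Conclusions and Discussions}\label{sec:conclusion}

At regular post-change distributions, the second-order price of adaptation is set by the free components of the transport partition. Three questions remain. First, for nondegenerate distributions that are not regular, such as finitely supported ones that split atoms between cells, our upper and lower bounds need not match. The worst case in dimension one is also not determined. Second, the training set is fixed and we have not tracked how the constants grow with $n$, so we make no claim about gains at practical values of $\gamma$. Third, we have no efficient algorithm for the minimum in \eqref{eq:stat}.

\section{Appendix}

The letters $C$ and $\alpha$ denote large and small positive constants that do not depend on $\gamma$. By \eqref{eq:evar} and the Donsker--Varadhan inequality, $I(\nu)\ge\E^\nu[\log f_v]$ for every $v$. This gives a criterion that we use repeatedly:
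\begin{itemize}
\item[$(*)$] If $\mu\in\Ppre$ and $\E^\mu[f_v]=1$, then $d\nu=f_v\,d\mu$ satisfies $I(\nu)=\KL(\nu\|\mu)=\E^\nu[\log f_v]$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $\Theta$ be the simplex of all $\theta=(a,\lambda)\in\R_+^{n+1}$ with $\sum_iw_ia_i+\lambda r_1=1$. Put $\ell_\theta(x,i)=a_i+\lambda c_i(x)$ and $f_\theta=\min_i\ell_\theta(\cdot,i)$. Points with $\lambda>0$ correspond to $v=a/\lambda$, and \eqref{eq:evar} holds on all of $\Theta$. We have
\begin{equation}\label{eq:envelope}
f_\theta\le 1/w_1+c_1/r_1 .
\end{equation}
By Fatou's lemma, $\E^\nu[\log f_\theta]$ is upper semicontinuous. Let $\theta^*=(a^*,\lambda^*)$ be any maximizer and $f=f_{\theta^*}$. The maximum is finite, and it is nonnegative because $f_{(\mathbf 1,0)}=1$. Hence $f>0$ $\nu$-a.s., and $f=1$ if $\lambda^*=0$.

Let $M(x)=\arg\min_i\ell_{\theta^*}(x,i)$. Along the segment from $\theta^*$ to $\theta$, the function $\log f_{(\cdot)}(x)$ is concave, and its difference quotient at the midpoint is at least $-2\log2$. Monotone convergence and optimality give
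\[
\int\min_{i\in M(x)}\frac{\ell_\theta(x,i)}{f(x)}\,d\nu\le1\qquad(\theta\in\Theta).
\]
In particular $\E^\nu[1/f]\le1$. Also $\ind\{i\in M\}c_i/f$ is integrable, being at most $1/\lambda^*$ if $\lambda^*>0$ and at most $c_i$ otherwise.

The kernels $(\kappa_i(x))_i$ supported on $M(x)$ form a convex weak-$*$ compact subset of $L^\infty(\nu)^n$. By the minimax theorem, one of them satisfies $\int\sum_i\kappa_i\ell_\theta(\cdot,i)/f\,d\nu\le1$ for all $\theta$. At the vertices of $\Theta$ this reads
\[
m_i:=\int\frac{\kappa_i}f\,d\nu\le w_i,\qquad\sum_i\int\frac{\kappa_ic_i}f\,d\nu\le r_1 .
\]
Equality holds at $\theta^*$, so $m_i=w_i$ whenever $a_i^*>0$. Define
\[
\Gamma(dx,i)=\kappa_if^{-1}\nu(dx)+(w_i-m_i)\delta_{z_i}(dx).
\]
This is a feasible coupling; let $\mu_\nu$ be its first marginal. At each added atom, $\ell_{\theta^*}(z_i,i)=f(z_i)=0$. Therefore $d\nu=f\,d\mu_\nu$ and $\ell_{\theta^*}(X,\sigma)=f(X)$ a.s. Since $\nu\ne\mu_\nu$, we have $\lambda^*>0$, and $(*)$ gives $I(\nu)=\E^\nu[\log f]>0$.

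Every label $i$ has positive mass, so some $x$ has $v_i+c_i(x)\le v_j+c_j(x)$ for all $j$. Thus $v_i-v_j\le c(z_i,z_j)$. This proves (a) and (b).

If $\theta$ is another maximizer, then $\E^\nu[f_\theta/f]\le1$ and $\E^\nu[\log(f_\theta/f)]=0$, so $f_\theta=f$ $\nu$-a.s. Under $\Gamma$,
\[
1\ge\E[\ell_\theta(X,\sigma)]\ge\E[f_\theta(X);f(X)>0]=1 .
\]
Hence $\ell_\theta=\ell_{\theta^*}$ $\Gamma$-a.s., that is, $(\lambda-\lambda^*)c_\sigma(X)=a^*_\sigma-a_\sigma$. Either $\theta=\theta^*$, or $c_\sigma(X)$ is a function of $\sigma$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{False alarms.} Fix $\mu\in\Ppre$ and an optimal coupling $(X,\sigma)$ with $\mu_0$. By Kantorovich duality \cite[Thm.~5.10]{villani}, some 1-Lipschitz $\psi$ has $\psi(X)-\psi(z_\sigma)=c_\sigma(X)$ a.s. Put $u_i=\psi(z_i)-\psi(z_1)$. Then $u\in\mathcal U$, and $\sigma$ minimizes $u_i+c_i(X)$ a.s.

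Enlarge the probability space so that the pairs $(x_j,\sigma_j)$ are i.i.d.\ copies of $(X,\sigma)$, and let
\[
R_t=\sum_{s\le t}\int\prod_{j=s}^t\ell_v(x_j,\sigma_j)\,\pi_u(dv)\ \ge\ \max_{s\le t}\Lambda_{s,t}.
\]
By \eqref{eq:evar}, $R_t-t$ is a supermartingale. If $\E_\infty^\mu[\cT]<\infty$, optional stopping and Fatou's lemma give $\E_\infty^\mu[\cT]\ge\E[R_\cT]\ge\gamma$.

\emph{Reduction for the delay.} Let $\tau=\inf\{t:\Lambda_{1,t}\ge\gamma\}$. Considering blocks that start at the change-point gives $\WADD^{\mu,\nu}(\cT)\le\E^\nu[\tau]$.

We use Wald's identity and Lorden's overshoot bound \cite{lorden70} in the following form. If a random walk has i.i.d.\ steps $Y$ of mean $I'>0$, its mean time to reach a level $y\ge0$ is at most
\begin{equation}\label{eq:lorden}
y/I'+\E[(Y^+)^2]/I'^2 .
\end{equation}
Below, $v$ is a maximizer for $\nu$, $f=f_v$, and $Y=\log f-C/b$. Thus $I'=I(\nu)-C/b$ and $\E[(Y^+)^2]\le\E^\nu[f]$.

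\emph{Part (a).} The value $\ell_v(x,\sigma)$ is the return of the portfolio $(w_1v_1,\ldots,w_nv_n,r_1)/Z_v$ on $n+1$ assets with returns $\ind\{\sigma=i\}/w_i$ and $c_\sigma(x)/r_1$. For every sequence of $t$ nonnegative return vectors, the Dirichlet$(\frac12)$ mixture earns at least $1/(2(t+1)^{n/2})$ times the wealth of any constantly rebalanced portfolio \cite{co}. We have $\ell_v\ge f$, and $\log(t+1)\le\log b+t/b$ for $b\ge1$. Hence
\[
\log\Lambda_{1,t}\ge\sum_{j\le t}\Big(\log f(x_j)-\frac n{2b}\Big)-\frac n2\log b-\log4 .
\]
Apply \eqref{eq:lorden}. Uniformly on $\Ppost$, we have $I(\nu)/I'=1+O(1/b)$, and $\E^\nu[f]$ is bounded by \eqref{eq:envelope}. This proves (a).

\emph{Part (b).} Constants may now depend on $\nu$, and $b$ is large. Fix any $(u,\sigma)$ allowed in \eqref{eq:stat}. Put $\delta=u-v$, and let $\Delta$ be the largest $|\delta_i-\delta_j|$ over pairs in a common component. Both $u$ and $v$ are 1-Lipschitz, so $\Delta\le2D$.

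\emph{Step 1: the cost of the prior.} Choose the following pattern. The set $J_0$ consists of the anchors, $J_1$ has one vertex from each free component, and every other vertex has its parent in its own component. Let $\eta=b^{-1/2}$. Let $\Omega$ be the cube of points $v+\zeta$ with $\zeta_i=0$ on $J_0$ and $|\zeta_i|\le\eta$ elsewhere.

On $\Omega$, each Cauchy variable $\xi_i$ has absolute value at most $\sqrt b(\Delta+2\eta)$. So the density of $V$ on $\Omega$ is at least $\alpha b^{|J_2|/2}(1+b\Delta^2)^{-n}$. The volume of $\Omega$ is $(2\eta)^{k+|J_2|}$, and therefore
\[
\pi_u\ge\alpha\,b^{-k/2}(1+b\Delta^2)^{-n}\,\mathrm{Unif}(\Omega).
\]
Next,
\[
\log\frac{\ell_{v+\zeta}(x,i)}{\ell_v(x,i)}
=\log\Big(1+\frac{\zeta_i}{v_i+c_i(x)}\Big)-\log\Big(1+\frac{w\cdot\zeta}{Z_v}\Big).
\]
For $|y|\le\frac12$ we have $y-y^2\le\log(1+y)\le y$. Since $\zeta$ has mean zero on $\Omega$, the average of the last display is at least $-C/b$, uniformly in $(x,i)$.

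Also $\ell_v(x,i)=f(x)(1+e_i(x)/\phi(x))$. With $S_t=\sum_{j\le t}(\log f(x_j)-C/b)$, Jensen's inequality shows that the logarithm of the integral in \eqref{eq:stat}, for $s=1$, is at least
\begin{multline}\label{eq:master}
S_t-\frac k2\log b-C-n\log(1+b\Delta^2)\\
+\sum_{j\le t}\log\Big(1+\frac{e_{\sigma_j}(x_j)}{\phi(x_j)}\Big).
\end{multline}

\emph{Step 2: the gain from wrong labels.} Suppose $\Delta>0$. Between the two values that define $\Delta$, the set $\{\delta_1,\ldots,\delta_n\}$ has a gap of length at least $\Delta/n$. Let $A$ be the set of vertices below the gap. It splits a component, and $v_j-v_i<u_j-u_i\le c(z_i,z_j)$ for $i\in A$, $j\notin A$. So $A$ is an admissible cut.

Let $\varepsilon\le\min(\Delta/n,\varepsilon_0)$. The label $\sigma_j$ minimizes $e_i(x_j)+\delta_i$, so $e_A(x_j)<\varepsilon$ forces $\sigma_j\in A$. Since $\log(1+y)\ge y/(1+y)$, the last sum in \eqref{eq:master} is, for $t\ge m$, at least
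\[
\frac\varepsilon2N_{A,\varepsilon},\qquad
N_{A,\varepsilon}=\sum_{j\le m}\frac{\ind\{\varepsilon/2\le e_A(x_j)<\varepsilon\}}{1+\phi(x_j)} .
\]
Take $m=\lfloor b/\log\E^\nu[f]\rfloor$. This has order $b$, because $1<e^{I(\nu)}\le\E^\nu[f]<\infty$.

Let $\mathcal G$ be the event that $N_{A,\varepsilon}\ge\alpha_0m\varepsilon/2$ for all admissible $A$ and all $\varepsilon\in\{\eta,2\eta,4\eta,\ldots\}$ not exceeding $\varepsilon_0$. It does not depend on $(u,\sigma)$. By \eqref{eq:regular} and the Chernoff bound, it fails with probability at most $Ce^{-\alpha\sqrt b}\log b$.

If $\Delta<n\eta$, then $n\log(1+b\Delta^2)\le C$. Otherwise, take the largest such $\varepsilon$ not exceeding $\Delta/n$. Since $\Delta\le2D$, it is at least $\alpha\Delta$. On $\mathcal G$ the gain is then at least
\[
\alpha b\Delta^2\ge n\log(1+b\Delta^2)-C .
\]
Off $\mathcal G$ the gain is still nonnegative. Minimizing over $(u,\sigma)$, we obtain for all $t\ge m$
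\[
\log\Lambda_{1,t}\ge S_t-\frac k2\log b-\Xi,\qquad\Xi=C+C\,\ind_{\mathcal G^c}\log b .
\]
Here $\Xi$ depends only on $x_1,\ldots,x_m$, and $\E^\nu[\Xi]\le C$.

\emph{Step 3: the crossing time.} Put $y=b+\frac k2\log b$. Applying \eqref{eq:lorden} conditionally on $x_1,\ldots,x_m$ gives
\begin{align*}
I'\E^\nu[\tau]&\le mI'+\E^\nu[(y+\Xi-S_m)^+]+C\\
&\le y+\E^\nu[\Xi]+\E^\nu[(S_m-b)^+]+C .
\end{align*}
By the choice of $m$, $\E^\nu[(S_m-b)^+]\le\E^\nu[e^{S_m-b}]\le1$. Multiplying by $I(\nu)/I'=1+O(1/b)$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\mu=\mu_\nu$, $F_h=f_{v(h)}$ and $\cX_l=\{e_{G_l}=0\}$.

\emph{Part (a).} There is $t_0>0$ such that, for $\mu$-a.e.\ $x$, the set $\{i:e_i(x)<t_0\}$ lies in one component. This holds $\nu$-a.e.\ by the definition of the graph. It holds at an anchor $z_i$ because $e_j(z_i)\ge c(z_i,z_j)$. Hence, under $\Gamma$, $X\in\cX_l$ exactly when $\sigma\in G_l$. For small $h_0<t_0/4$,
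\begin{equation}\label{eq:family}
F_h=\frac{\phi+\sum_lh_l\ind_{\cX_l}}{Z_v+\sum_lh_l\,\mu(\cX_l)}\qquad\mu\text{-a.e.}
\end{equation}
Thus $\E^\mu[F_h]=1$. On each $\cX_l$, $\phi$ is bounded away from zero. So $F_h$ and $F_0$ vanish together, and $F_h/F_0\to1$ uniformly. For small $h$ we have $\nu^h\ne\mu$. By $(*)$, $\nu^h$ is then nondegenerate, its optimal potential is $v(h)$, and $I(\nu^h)=\KL(\nu^h\|\mu)$.

Passing from $v$ to $v(h)$ preserves the anchors. For a.e.\ $x$, each $e_i(x)$ is either unchanged or at least $t_0/2$ both before and after. So the graph is preserved, and so are the events in \eqref{eq:regular} for small $\varepsilon$.

Finally, suppose $v_j-v_i=c(z_i,z_j)$ with $i\ne j$. Then $e_i\le e_j$ everywhere. Also $j$ is not an anchor, so its cell has positive $\nu$-mass. Hence $i$ and $j$ are adjacent. It follows that small $h$ preserves the set of such pairs, and with it the admissible cuts. This proves (a).

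\emph{Part (b).} Since $\nu\neq\mu$, we can fix $\epsilon>0$ with $\rho:=e^{3\epsilon/2}\E^\mu[\sqrt{F_0}]<1$. Shrink $h_0$ so that $e^{-\epsilon}F_0\le F_h\le e^\epsilon F_0$. Truncating $T$ does not increase $\CADD$, so we may assume that $T$ is bounded and $\gamma':=\E^\mu_\infty[T]\ge\gamma/2$.

\emph{Step 1: a Bayesian model.} Let $\pi$ be uniform on $H$. We weight change-points by survival, as in the theory of the Shiryaev--Roberts procedure \cite{pt}. Define the probability measure
\[
Q(s,dh,d\omega)=\frac1{\gamma'}\,\ind\{T\ge s\}\,\mathbb P_s^{\mu,\nu^h}(d\omega)\,\pi(dh).
\]
Under $Q$, $h\sim\pi$ is independent of $(s,x_1,\ldots,x_{s-1})$. Given all of these, $x_s,x_{s+1},\ldots$ are i.i.d.\ $\nu^h$.

Put $N=T-s+1$ and $L^h_{s,t}=\prod_{j=s}^tF_h(x_j)$. Wald's identity gives
\begin{equation}\label{eq:wald}
\E_Q[\log L^h_{s,T}]\le\sup_{h\in H}I(\nu^h)\big(\CADD^{\mu,\nu^h}(T)+1\big).
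\end{equation}
Let $R=\sum_{s'\le T}\int L^{h'}_{s',T}\,\pi(dh')$. Under $Q$, the stopped path has density $R/\gamma'$ with respect to $\mathbb P^\mu_\infty$. Since KL divergence is nonnegative,
\begin{equation}\label{eq:R}
\E_Q[\log R]\ge\log\gamma'\ge b-\log2 .
\end{equation}

\emph{Step 2: the change-point costs $O(1)$.} Define
\begin{gather*}
U=\sum_{s'<s}\prod_{j=s'}^{s-1}\sqrt{e^\epsilon F_0(x_j)},\quad
U'=\sum_{s'\ge s}\prod_{j=s}^{s'-1}\sqrt{\frac{e^\epsilon}{F_0(x_j)}},\\
B_t=\int\frac{L^{h'}_{s,s+t-1}}{L^h_{s,s+t-1}}\,\pi(dh').
\end{gather*}
Comparing $L^{h'}_{s',T}$ with $L^{h'}_{s,T}$ term by term gives
\begin{equation}\label{eq:factor}
R\le(U+U')^2\,B_N\,L^h_{s,T}.
\end{equation}
Given $h$, the factors in $U'$ are independent with mean at most $\rho$. So $\E_Q[U']\le1/(1-\rho)$.

For $U$, let $U_0=0$ and $U_t=(1+U_{t-1})\sqrt{e^\epsilon F_0(x_t)}$, so that $U=U_{s-1}$. Then
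\[
\gamma'\E_Q[U]=\E^\mu_\infty\sum_{t\le T}U_{t-1}\le\E^\mu_\infty\sum_{t\le T}U_t\le\rho\gamma'(1+\E_Q[U]).
\]
All terms are finite, so $\E_Q[U]\le\rho/(1-\rho)$. By Jensen's inequality, $\E_Q[\log(U+U')]\le C$.

\emph{Step 3: early stopping is rare.} Let $K=\sup_h\E^{\nu^h}[\max(F_h,1)]\in(1,\infty)$ and $m=\lfloor b/(4\log K)\rfloor$. Split the event $\{N<m\}$ according to whether $L^h_{s,T}\le\sqrt\gamma$. On the first part, change measure to $\mathbb P^\mu_\infty$; at most $m$ values of $s$ contribute for each path. On the second, apply Markov's inequality to $\prod_{j=s}^{s+m-1}\max(F_h(x_j),1)$. This gives
\[
Q(N<m)\le m\sqrt\gamma/\gamma'+K^m/\sqrt\gamma=O(\gamma^{-1/4}).
\]
Given $h$ and the past, $B_t$ is a positive martingale. So $\log B_t$ is a supermartingale, and its increments are bounded by $2\epsilon$. Optional stopping at $\max(N,m)$ yields
\[
\E_Q[\log B_N]\le\E_Q[\log B_m]+2\epsilon m\,Q(N<m).
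\]

\emph{Step 4: the parameter costs $\frac k2\log b$.} The functions $\phi,\ind_{\cX_1},\ldots,\ind_{\cX_k}$ are linearly independent in $L^1(\mu)$. Otherwise $c_\sigma(X)=\phi(X)-v_\sigma$ would be a function of $\sigma$, contrary to nondegeneracy. By \eqref{eq:family}, $h$ is a Lipschitz function of the coordinates of $F_h$ in this basis. So $\|F_h-F_{h'}\|_1\ge\alpha|h-h'|$, and
\[
\E^\mu\big[\sqrt{F_hF_{h'}}\big]\le1-\tfrac18\|F_h-F_{h'}\|_1^2\le e^{-\alpha|h-h'|^2}.
\]
The quantity $-\E_Q[\log B_m]$ is the mutual information between $h$ and $m$ post-change observations. We bound it as in \cite{ho}. Write $L^h=L^h_{s,s+m-1}$. Replacing the posterior by the distribution proportional to $\sqrt{L^h}\,\pi(dh)$ can only lower the expected log density at the true $h$. Then Jensen's inequality gives
\begin{align*}
-\E_Q[\log B_m]&\ge-\E_Q\Big[\log\int\sqrt{L^{h'}/L^h}\,\pi(dh')\Big]\\
&\ge-\int\log\Big(\int e^{-\alpha m|h-h'|^2}\pi(dh')\Big)\pi(dh)\\
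&\ge\frac k2\log m-C .
\end{align*}
Combining \eqref{eq:R}, \eqref{eq:factor} and Steps 2--4, we get $\E_Q[\log L^h_{s,T}]\ge b+\frac k2\log b-C$. Since $I(\nu^h)$ is bounded, \eqref{eq:wald} completes the proof.
\end{proof}

The last two proofs use the open \emph{strict cells} $O_i=\{e_j>0\text{ for all }j\ne i\}$. In $\R^d$ with $d\ge2$, the level sets of $c_i-c_j$ are Lebesgue null for $i\ne j$, and an anchor $z_i$ lies in $O_i$. So if $\nu$ has a density, then $\Gamma(\cdot,i)$ is concentrated on $O_i$. In particular $O_i\neq\emptyset$.

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
The upper bound is Theorem~\ref{thm:upper}(a). For the lower bound it suffices to find a nondegenerate $\nu$ with $\wass(\nu,\nu_0)<r_2$ and $k(\nu)=n$. Then $\nu^h\in\Ppost$ for small $h$, and Theorem~\ref{thm:lower} applies.

Let $\bar\nu$ be $\nu_0$ convolved with the uniform distribution on a centered ball of radius $r_2/2$. Take $v$ and $\Gamma$ from Lemma~\ref{lem:dual} for $\bar\nu$. The transport cost of $\Gamma$ equals $r_1$, because $\E[\ell_v(X,\sigma)]=1$.

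For small $t>0$, restrict each $\Gamma(\cdot,i)$ to $\{e_j\ge t\text{ for all }j\ne i\}$ and rescale it to mass $w_i$. As $t\to0$, this changes the coupling by $o(1)$ in total variation and in cost. Some $\Gamma(\cdot,i)$ has a nonzero absolutely continuous part. Hence $O_i$ contains two points at which $c_i$ is respectively below and above its conditional mean given $\sigma=i$. Moving an $o(1)$ fraction of the mass with label $i$ to one of these points restores the cost to exactly $r_1$.

Let $\mu_t\in\Ppre$ be the resulting first marginal, and put $d\nu_t=f_{v+t\mathbf 1}\,d\mu_t$. This is a probability distribution. It converges to $\bar\nu$ in total variation on a fixed compact set, so $\wass(\nu_t,\nu_0)<r_2$ for small $t$. It has an absolutely continuous part, so it is nondegenerate. By $(*)$ its optimal potential is $v+t\mathbf 1$, which has no anchors. By construction its contact graph has no edges. Thus $k(\nu_t)=n$.
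\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
We start with a sufficient condition for \eqref{eq:regular}. Suppose the density of $\nu$ is bounded away from zero on a compact convex set. Suppose this set contains two balls, with $e_A=0$ on one and $e_A\ge\varepsilon_0$ on the other. The function $e_A$ is 2-Lipschitz, so every segment joining the balls spends length at least $\varepsilon/4$ in $\{\varepsilon/2\le e_A<\varepsilon\}$. Integrating over parallel segments gives \eqref{eq:regular}. If $d=1$, two points suffice in place of the balls.

(a) Let $A$ be an admissible cut, with $i\in A$ and $j\notin A$. If $d\ge2$, take balls in $O_i$ and $O_j$. If $d=1$, use $e_A(z_i)=0<e_A(z_j)$, which follows from Lemma~\ref{lem:dual}(b) and admissibility. So $\nu$ is regular.

The cells are closed, nonempty, and cover the connected space $\R^d$. Two cells that meet are adjacent, because $\nu$ charges every nonempty open set. So the graph is connected and $k(\nu)\le1$.

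If $d=1$, an anchor would give $\E^\nu[1/f_v]=\infty$, contrary to Lemma~\ref{lem:dual}(a). For the last claim, suppose there is no anchor, so that $\E^\nu[1/f_v]=1$. Put $a=\min_iv_i$ and $q=a/(a+r_1+D)$. By Lemma~\ref{lem:dual}(b) and the convexity of $1/y$,
\[
\frac1{f_v}\le\frac{a+r_1+D}{a+\min_ic_i}\le q+(1-q)\frac{r_1+D}{\min_ic_i}.
\]
Under the stated condition the right side has mean less than $1$, a contradiction.

(b) Define $\phi$ and $O_i$ from the given $v$, so that $z_i\in O_i$. For $\beta>0$, let $\mu_\beta$ put mass $w_i$ on $O_i$, with density proportional there to $e^{-\beta\phi}/\phi$. This is integrable because $d\ge2$. The cost $\sum_i\int_{O_i}c_i\,d\mu_\beta$ is continuous in $\beta$ and tends to $0$ as $\beta\to\infty$. It tends to $\infty$ as $\beta\to0$, since $\int_{O_i}dx/\phi=\infty$ for some $i$. Choose $\beta$ with cost $r_1$. Then $f_v\,d\mu_\beta$ is a distribution with a positive density, it differs from $\mu_\beta$, and $(*)$ applies.

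(c) For $k=0$, use (b) with $v=0$. For $k\ge1$, take $v=\mathbf 1$, whose cells are the Voronoi cells. Their facet adjacency graph is connected, so it has a spanning forest with $k$ trees. Choose disjoint small closed balls of three kinds:
\begin{itemize}
\item one around each $z_i$, inside $O_i$;
\item one for each forest edge, centered on the corresponding facet and meeting only its two cells;
\item one far away inside an unbounded $O_i$.
\end{itemize}
Consider distributions $\mu$ on these balls with a positive piecewise constant density and $\mu(O_i)=w_i$. The cost is below $r_1$ if nearly all mass is near the $z_i$. It is above $r_1$ if the far ball carries most of its cell's mass. So some such $\mu$ has cost $r_1$.

By $(*)$, $d\nu=f_v\,d\mu$ has optimal potential $v$, and its contact graph is the forest. Every admissible cut separates the ends of a forest edge. The sufficient condition above, applied in the ball of that edge, gives \eqref{eq:regular}.
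\end{proof}

\end{document}
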